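\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}

\title{A Short Proof of Probabilistic Safety Bounds\\ for Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the safety verification theorem of Wang, Papachristodoulou and Margellos, which bounds the probability that a multi-agent system violates its control barrier function (CBF) constraints by more than a computed tolerance. The proof rests on the fact that strictly satisfied scenarios do not affect the penalized cost near its minimizer. It needs no support constraints, non-degeneracy or moment problem, and it quotes no result from scenario theory. For independent and identically distributed scenarios, the upper bound holds under every sampling distribution. The lower bound holds, with a maximum over agents in place of the original average, provided that the largest constraint residual at the optimizer has no atom at zero. The original statement omits such a condition, and a two-agent example shows that it is false without one. The constants are the original ones, after one misprinted coefficient is corrected.
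\end{abstract}

\noindent\textbf{Keywords:} Safety Verification, Multi-Agent Systems, Scenario Approach, Control Barrier Functions

\section{Introduction}
A controller for a network of agents is commonly certified as safe through CBF inequalities, each of which couples a group of agents. These inequalities can rarely be checked at every state. One can instead check them at finitely many random states, called scenarios, and ask how likely they are to fail at a new one.

Wang, Papachristodoulou and Margellos answer this question in their main result on probabilistic safety \cite[Section 4.3]{WPM}. Each agent counts the scenarios at which one of its constraints is active or violated, and the counts are combined into a confidence interval for the violation probability of the network. This paper proves that result from first principles. The control design algorithm of \cite{WPM} is independent of it and is not discussed.

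\subsection{Related Work}
The proof in \cite{WPM} combines a union bound over agents, as in \cite{MFGP}, with the two-sided risk bound of Garatti and Campi \cite[Theorem 4]{GC}. Nearly all of the difficulty lies in the latter. Its proof embeds the relaxed program in an abstract decision framework, verifies consistency and non-degeneracy, and identifies the support constraints. The probability of error is then bounded through a generalized moment problem and its dual. This route uses a non-accumulation assumption, stated also in \cite[Assumption 3]{CGsvm}. Recent applications of the two-sided bound \cite{CCG,Cal3} build on \cite{GC}.

We retain two ideas from this line of work. One is to partition the samples according to the subset of scenarios that determines the solution, which is due to Campi and Garatti \cite{CG08,CG18}. The other is to compare different sample sizes, using the weights chosen in \cite{GC}. The quantity that we bound first can also be viewed as a probability of change of compression in the sense of \cite{CG23}.

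Among later works, Berger \cite{Berger} revisits the derivation of upper bounds when the compression size is bounded in advance. Closest to our argument is Calafiore's short proof of an exact moment identity for projective boundary schemes \cite[Theorem 4.1]{Cal1}, which is of the same type as \eqref{eq:law} below. A leave-one-out identity and sharp upper bounds for LP-type decision rules appear in \cite{Cal2}. We claim no novelty for identities of this type.

\subsection{Contributions}
For independent and identically distributed scenarios, we obtain the following.
\begin{enumerate}
\item We prove the bounds of \cite{WPM}, with the misprint of Remark \ref{rem:compare} corrected and the lower bound subject to Assumption \ref{ass:ties}. We work throughout with the event that a constraint is \emph{active or violated}. The reduction to support constraints is then replaced by the fact that a local minimizer of a convex function is global. The moment problem is replaced by one chain of inequalities, and the polynomial roots are located by convexity.
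\item The proof gives slightly more. The upper bound needs no assumption on the distribution, and the lower bound holds with the largest of the agents' bounds in place of their average.
\item We show that the lower bound can fail with probability one if Assumption \ref{ass:ties} is dropped, even when all hypotheses of \cite{WPM} hold.
\end{enumerate}

\subsection{Organization}
Section \ref{sec:prelim} introduces the model and the confidence curves. Section \ref{sec:verif} presents the verification program and the results, and Section \ref{sec:example} gives the counterexample. Section \ref{sec:conc} concludes. The remaining proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$, $[0]=\emptyset$ and $a_+=\max\{a,0\}$, and we set $0^0=1$. The number of elements of a set $I$ is $|I|$. Bold symbols are stacked vectors, and inequalities between vectors are componentwise.

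\subsection{Control Barrier Functions}
There are $N$ agents with dynamics $\dot x_i=f_i(x_i)+g_i(x_i)u_i$, and the stacked state $\x$ ranges over a set $\mathcal H$. For each $e\in[E]$, a CBF $b_e$ couples a nonempty group $\V_e\subseteq[N]$ of agents. Agent $i$ takes part in the constraints $\C_i=\{e:i\in\V_e\}$. Under a fixed controller $\boldsymbol u(\x)$, the $e$-th CBF constraint is $h_e(\x)\le0$, where
\[
h_e(\x):=-\sum_{i\in\V_e}\Big(\frac{\partial b_e}{\partial x_i}\big(f_i(x_i)+g_i(x_i)u_i(\x)\big)+\alpha_{ie}(b_e)\Big)
\]
and the $\alpha_{ie}$ are class-$\mathcal K$ functions. We use only that each $h_e:\mathcal H\to\mathbb R$ is measurable.

\subsection{Scenario Optimization}
The scenarios $\x^{(1)},\ldots,\x^{(R)}$, $R\ge1$, are independent with a common law $\PP$ on $\mathcal H$. Define
\[
p_{m,k}(t):=\begin{cases}\binom mk t^{m-k},& m\ge k,\\ 0,& m<k,\end{cases}
\qquad
w_m:=\begin{cases}1/(2R),&0\le m<R,\\ 0,& m=R,\\ 1/(6R),&R<m\le4R.\end{cases}
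\]
The weights $w_m$ sum to one. For $\delta\in(0,1)$ and $0\le k\le R$, the polynomial equations of \cite{GC} read
\begin{equation}\label{eq:poly}
p_{R,k}(t)=\delta\sum_{m=0}^{4R}w_m\,p_{m,k}(t).
\end{equation}

\begin{lem}\label{lem:roots}
For $k<R$, equation \eqref{eq:poly} has exactly two solutions $\underline t_\delta(k)<\overline t_\delta(k)$ in $[0,\infty)$. For $k=R$ it has exactly one, $\overline t_\delta(R)$, and we put $\underline t_\delta(R)=0$. At every $t\ge0$ outside $[\underline t_\delta(k),\overline t_\delta(k)]$, the left side of \eqref{eq:poly} is smaller than the right side.
\end{lem}
\begin{proof}
Given in the Appendix.
\end{proof}

The confidence curves are
\[
\underline\epsilon_\delta(k):=\max\{0,1-\overline t_\delta(k)\},\qquad
\overline\epsilon_\delta(k):=1-\underline t_\delta(k).
\]

\section{Distributed Safety Verification}\label{sec:verif}
\subsection{The Scenario Program}
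Given penalties $H_i>0$, the verification program of \cite{WPM} is
\begin{equation}\label{eq:program}
\begin{split}
\min_{\z\ge0,\ \boldsymbol\zeta\ge0}\ &\sum_{i=1}^N\sum_{e\in\C_i}\Big(z_{ie}^2+H_i\sum_{r=1}^R\zeta_{ie}^{(r)}\Big)\\
\text{s.t. }\ &h_e(\x^{(r)})\le\sum_{i\in\V_e}\big(z_{ie}+\zeta_{ie}^{(r)}\big),\qquad e\in[E],\ r\in[R].
\end{split}
\end{equation}
Let $\z_e=(z_{ie})_{i\in\V_e}$ and $c_e=\min_{i\in\V_e}H_i$, and define the residual
\[
d_e(\z,\x):=h_e(\x)-\sum_{i\in\V_e}z_{ie}.
\]
For fixed $\z$, the cheapest way to satisfy constraint $(e,r)$ costs $c_e\,d_e(\z,\x^{(r)})_+$. Hence \eqref{eq:program} amounts to minimizing
\begin{equation}\label{eq:reduced}
\sum_{e=1}^E\Big(\|\z_e\|_2^2+c_e\sum_{r=1}^R d_e(\z,\x^{(r)})_+\Big)
\end{equation}
over $\z\ge0$. This function is continuous and strongly convex, so it has a unique minimizer $\z^*$. The aim is to bound $V(\z^*)$, where
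\[
V(\z):=\PP\{\x:\ d_e(\z,\x)>0\text{ for some }e\in[E]\}
\]
is the violation probability.

\subsection{Critical Scenarios}
Fix a set of constraints $\C\subseteq[E]$.

\begin{defn}
A state $\x$ is \emph{critical} at $\z$ if $d_e(\z,\x)\ge0$ for some $e\in\C$. We denote by $W_\C(\z)$ the probability under $\PP$ that $\x$ is critical at $\z$, and by $s_\C^*$ the number of $r\in[R]$ for which $\x^{(r)}$ is critical at $\z^*$.
\end{defn}

These notions involve only the blocks $(\z_e)_{e\in\C}$, and while $\C$ is fixed we let $\z$ stand for these blocks. For the analysis only, extend the sample to $4R$ independent scenarios with law $\PP$. For $I\subseteq[4R]$, let $\hat\z(I)$ be the unique minimizer over $\z\ge0$ of
\[
F_I(\z):=\sum_{e\in\C}\Big(\|\z_e\|_2^2+c_e\sum_{r\in I}d_e(\z,\x^{(r)})_+\Big).
\]
By strong convexity, $\hat\z(I)$ depends continuously on the numbers $h_e(\x^{(r)})$, so it is measurable. The $e$-th term of \eqref{eq:reduced} involves only $\z_e$, and therefore
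\begin{equation}\label{eq:blocks}
\hat\z([R])=(\z_e^*)_{e\in\C}.
\end{equation}
Let $K_m(\z):=\{r\in[m]:\x^{(r)}\text{ is critical at }\z\}$.

\begin{lem}\label{lem:local}
For every sample, every $0\le m\le4R$ and every $I\subseteq[m]$,
\[
K_m(\hat\z([m]))=I\iff K_m(\hat\z(I))=I,
\]
and in that case $\hat\z([m])=\hat\z(I)$.
\end{lem}
\begin{proof}
Suppose that $K_m(\z)=I$. Then $d_e(\z,\x^{(r)})<0$ for all $e\in\C$ and $r\in[m]\setminus I$, so $F_{[m]}$ and $F_I$ agree near $\z$. Both are convex, so $\z$ minimizes one if and only if it minimizes the other. Apply this to $\z=\hat\z([m])$ and to $\z=\hat\z(I)$.
\end{proof}

Lemma \ref{lem:local} has no exceptional samples. For this reason the next result needs no non-degeneracy assumption.

\begin{prop}\label{prop:one}
For every law $\PP$, every fixed $\C\subseteq[E]$ and every $\delta\in(0,1)$,
\[
\PP^R\big\{\underline\epsilon_\delta(s_\C^*)\le W_\C(\z^*)\le\overline\epsilon_\delta(s_\C^*)\big\}\ge1-\delta .
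\]
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Probabilistic Safety Bounds}
Write $W:=W_{[E]}$. Then
\begin{equation}\label{eq:gap}
W(\z)-V(\z)=\PP\{\x:\ \max\nolimits_e d_e(\z,\x)=0\}\ge0 .
\end{equation}
An upper bound on $W$ is thus always an upper bound on $V$. To transfer a lower bound we use the following condition.

\begin{assum}\label{ass:ties}
For $\PP^R$-almost every sample, $\PP\{\x:\max_e d_e(\z^*,\x)=0\}=0$.
\end{assum}

This is the non-accumulation assumption of \cite[Assumption 3]{CGsvm}, required here only at the optimizer. It holds, for instance, if none of the random variables $h_e(\x)$ has an atom in $[0,\infty)$.

\begin{thm}\label{thm:main}
Let $\z^*$ solve \eqref{eq:program} for $R$ independent scenarios with law $\PP$. Take $\beta_1,\ldots,\beta_N\in(0,1)$ with sum $\beta$, and put
\[
s_i^*:=s^*_{\C_i},\qquad
\underline\epsilon(s^*):=\sum_{i=1}^N\underline\epsilon_{\beta_i}(s_i^*),\qquad
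\overline\epsilon(s^*):=\min\Big\{1,\sum_{i=1}^N\overline\epsilon_{\beta_i}(s_i^*)\Big\}.
\]
\begin{itemize}
\item[(a)] For every $\PP$, with probability at least $1-\beta$,
\begin{equation}\label{eq:chain}
\frac{\underline\epsilon(s^*)}{N}\le\max_i\underline\epsilon_{\beta_i}(s_i^*)\le W(\z^*)\le\overline\epsilon(s^*),
\end{equation}
and hence $V(\z^*)\le\overline\epsilon(s^*)$.
\item[(b)] Under Assumption \ref{ass:ties}, the same holds with $V(\z^*)$ in place of $W(\z^*)$. In particular,
\begin{equation}\label{eq:original}
\PP^R\Big\{\frac{\underline\epsilon(s^*)}{N}\le V(\z^*)\le\overline\epsilon(s^*)\Big\}\ge1-\beta .
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{rem}\label{rem:compare}
The theorem of \cite[Section 4.3]{WPM} consists of \eqref{eq:original}, with the same counts $s_i^*$, and the root counts of Lemma \ref{lem:roots}. We do not need its hypotheses on connectivity and on the existence of CBFs. We depart from the printed statement in two further respects.

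First, its equation for $k=R$ carries the coefficient $\beta/(6N)$. We read this as a misprint for $\beta_i/(6R)$, and prove the theorem with the latter. This is the value that the proof in \cite{WPM} uses when it applies the bound of \cite[Section 2.3]{WPM} to agent $i$. Only the lower endpoint at $s_i^*=R$ is affected.

Second, Assumption \ref{ass:ties} does not appear in \cite{WPM}, although the result invoked there requires non-accumulation. The next section shows that it cannot be dropped.
\end{rem}

\section{A Two-Agent Example}\label{sec:example}
Take two communicating agents $\dot x_i=u_i$ with $x_i\in[0,1]$ and $u_i\in\mathbb R$. They share a single CBF $b_1=x_1+x_2$, which also defines the safe set, and $\alpha_{i1}(b)=b/2$. Let $\PP$ be uniform on $\mathcal H=[0,1]^2$. The network is connected and $\mathcal H$ has nonempty interior, so the hypotheses of the theorem in \cite{WPM} hold.

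Consider the Lipschitz controller $u_i=-x_i$. It is the projection of the nominal input $u_i^{\mathrm{des}}=-x_i-1$ onto the CBF constraint $u_1+u_2+b_1\ge0$, so it is the usual quadratic programming controller. It gives $h_1\equiv0$. The unique solution of \eqref{eq:program} is therefore zero, with or without the scenario constraints, and the non-degeneracy assumption of \cite[Section 2.3]{WPM} holds too. For every sample,
\[
V(\z^*)=0,\qquad s_1^*=s_2^*=R .
\]

Let $\beta_1=\beta_2=0.05$ and $R\ge40$. At $k=R$, $t=1$ and $\delta=\beta_i$, the left side of \eqref{eq:poly} equals $1$, while the right side equals
\[
\frac{\beta_i}{6R}\sum_{m=R+1}^{4R}\binom mR\ge\frac{\beta_i(R+1)}2>1 .
\]
Thus $\overline t_{\beta_i}(R)<1$ and $\underline\epsilon(s^*)>0$. The probability in \eqref{eq:original} is then $0$, whereas $1-\beta=0.9$. The printed coefficient $\beta/(6N)$ is larger here and leads to the same conclusion. Theorem \ref{thm:main}(a) is unaffected, since $W(\z^*)=1$.

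\section{Conclusion}\label{sec:conc}
For independent and identically distributed scenarios, the number of critical scenarios bounds from both sides the probability that a new state is critical. This follows from a local convexity argument and an average over sample sizes. It yields the upper bound of \cite{WPM} for every distribution and, with the corrected coefficient, the lower bound under Assumption \ref{ass:ties}. That assumption should be checked in applications, because a quadratic programming controller can keep a CBF constraint active on a set of positive probability.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:roots}]
For $t>0$ let $\psi(t):=\sum_m w_m\,p_{m,k}(t)/p_{R,k}(t)$, so that \eqref{eq:poly} reads $\psi(t)=1/\delta$. The function $\psi$ is a nonnegative combination of the powers $t^{m-R}$, $m\ne R$. If $k=R$, only positive powers occur. Then $\psi$ extends to $t=0$ and increases strictly from $0$ to $\infty$, which gives the claim.

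If $k<R$, both $t^{-1}$ and $t$ occur, so $\psi$ is strictly convex and tends to $\infty$ at $0$ and at $\infty$. At $t_0=1-k/R$ and for $m>k$,
\[
\frac{p_{m,k}(t_0)}{p_{m-1,k}(t_0)}=\frac{1-k/R}{1-k/m},
\]
which is at least $1$ for $m\le R$ and at most $1$ for $m>R$. So $p_{m,k}(t_0)$ is largest at $m=R$, and $\psi(t_0)\le1<1/\delta$. Hence $\psi$ equals $1/\delta$ at exactly two points, and exceeds $1/\delta$ outside the interval between them. At $t=0$, the two sides of \eqref{eq:poly} are $0$ and $\delta w_k>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Let $\Pr$ denote probability over the extended sample. For $0\le m\le4R$ put
\[
S_m:=|K_m(\hat\z([m]))|,\qquad T_m:=1-W_\C(\hat\z([m])),
\]
and for $0\le k\le R$ define a measure on $[0,1]$ by $\nu_k(B):=\Pr\{S_k=k,\ T_k\in B\}$.

Fix $I\subseteq[m]$ with $|I|=k$. The event $K_m(\hat\z(I))=I$ says that the $k$ scenarios in $I$ are critical at $\hat\z(I)$ and that the other $m-k$ are not. Given the scenarios in $I$, the second requirement has probability $\big(1-W_\C(\hat\z(I))\big)^{m-k}$. The scenarios in $I$ have the same joint law as the first $k$ scenarios. By Lemma \ref{lem:local}, for every Borel set $B\subseteq[0,1]$,
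\[
\Pr\{K_m(\hat\z([m]))=I,\ T_m\in B\}=\int_B t^{m-k}\,d\nu_k(t).
\]
Summing over the $\binom mk$ choices of $I$ gives
\begin{equation}\label{eq:law}
\Pr\{S_m=k,\ T_m\in B\}=\int_B p_{m,k}\,d\nu_k ,
\end{equation}
and this also holds for $m<k$, when both sides vanish.

Let $B_k:=[0,1]\setminus[\underline t_\delta(k),\overline t_\delta(k)]$. Using \eqref{eq:law}, then Lemma \ref{lem:roots}, then \eqref{eq:law} again,
\begin{align*}
\Pr\{T_R\in B_{S_R}\}
&=\sum_{k=0}^R\int_{B_k}p_{R,k}\,d\nu_k
\le\delta\sum_{m=0}^{4R}w_m\sum_{k=0}^R\int_{[0,1]}p_{m,k}\,d\nu_k\\
&=\delta\sum_{m=0}^{4R}w_m\Pr\{S_m\le R\}\le\delta .
\end{align*}
By \eqref{eq:blocks}, $S_R=s_\C^*$ and $T_R=1-W_\C(\z^*)$. Since $W_\C(\z^*)\ge0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:one} with $\C=\C_i$ and $\delta=\beta_i$. By the union bound, with probability at least $1-\beta$,
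\[
\underline\epsilon_{\beta_i}(s_i^*)\le W_{\C_i}(\z^*)\le\overline\epsilon_{\beta_i}(s_i^*)\qquad\text{for all }i\in[N].
\]
The sets $\C_i$ cover $[E]$, so $\max_iW_{\C_i}\le W\le\min\{1,\sum_iW_{\C_i}\}$. An average is at most a maximum, and \eqref{eq:chain} follows. By \eqref{eq:gap}, $V(\z^*)\le W(\z^*)$, with equality almost surely under Assumption \ref{ass:ties}. This proves (a) and (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{WPM} H.~Wang, A.~Papachristodoulou, and K.~Margellos, ``Distributed safe control design and probabilistic safety verification for multi-agent systems,'' arXiv:2303.12610.

\bibitem{MFGP} K.~Margellos, A.~Falsone, S.~Garatti, and M.~Prandini, ``Distributed constrained optimization and consensus in uncertain networks via proximal minimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~5, 2018.

\bibitem{GC} S.~Garatti and M.~C. Campi, ``Risk and complexity in scenario optimization,'' \emph{Mathematical Programming}, vol.~191, 2022, doi:10.1007/s10107-019-01446-4.

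\bibitem{CGsvm} M.~C. Campi and S.~Garatti, ``A theory of the risk for optimization with relaxation and its application to support vector machines,'' \emph{Journal of Machine Learning Research}, vol.~22, 2021.

\bibitem{CCG} A.~Car\`e, M.~C. Campi, and S.~Garatti, ``Scenario approach with post-design certification of user-specified properties,'' arXiv:2602.15568.

\bibitem{Cal3} G.~C. Calafiore, ``Simultaneous risk certification and robustness to distributional shift for scenario decisions,'' arXiv:2612.41884.

\bibitem{CG08} M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM Journal on Optimization}, vol.~19, no.~3, pp.~1211--1230, 2008.

\bibitem{CG18} M.~C. Campi and S.~Garatti, ``Wait-and-judge scenario optimization,'' \emph{Mathematical Programming}, vol.~167, pp.~155--189, 2018.

\bibitem{CG23} M.~C. Campi and S.~Garatti, ``Compression, generalization and learning,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023.

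\bibitem{Berger} G.~O. Berger, ``Improved compression bounds for scenario decision making,'' arXiv:2501.08884.

\bibitem{Cal1} G.~C. Calafiore, ``Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification,'' arXiv:2609.01355.

\bibitem{Cal2} G.~C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351.
\end{thebibliography}
\end{document}
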